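# The Price of Honesty of Cardinal Probabilistic Serial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-sided allocation problem with $m$ items and $n$ agents with additive, unit-sum valuations. In the *Cardinal Probabilistic Serial* mechanism of Jiang, Ndiaye, Vetta and Wu, each agent consumes the remaining items at rates proportional to its reported values. Those authors bounded the welfare of its equilibria. We ask how well it performs when the agents tell the truth.

Our first result is that it can be arbitrarily worse than ignoring the reports. A uniformly random allocation has welfare $1$, whereas the worst-case truthful welfare is $\Theta\big(\frac1{\sqrt n}+\frac{(\log\log m)^2}{\log m}\big)$. Our second result is that, for $m\ge n$, the approximation ratio is
$$\Theta\Big(\min\Big\{\frac{\sqrt n\,\log m}{\log\log m},\ \ n^{3/4}\sqrt{\log m},\ \ n^{3/2}\Big\}\Big).$$
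Finally, the mechanism lies exactly at a threshold. If the rates are proportional to the $\alpha$-th powers of the values, with $\alpha>1$, then a truthful agent always obtains a $1-\frac1\alpha$ fraction of its proportional share, and this constant is optimal. In the one-sided matching problem, for fixed $\alpha$, the approximation ratio is $\Theta(\sqrt n)$ if $\alpha>1$, is $\Theta(\sqrt n\log n/\log\log n)$ if $\alpha=1$, and is polynomially larger if $0<\alpha<1$.

## 1 Introduction

Suppose that courses, shifts or the contents of an estate must be shared out without money. Most mechanisms for this task ask each agent only to rank the items. A ranking cannot distinguish a mild preference from a vital one, so it is tempting to ask for numerical values instead. The most favorable test of such a *cardinal* mechanism would seem to be the one in which the numbers it receives are correct.

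We apply this test to the natural cardinal version of Probabilistic Serial. One might expect accurate values to help, or at least to do no harm. In the worst case they do harm, and we determine how much.

### 1.1 Background

In *Probabilistic Serial* (PS), due to Bogomolnaia and Moulin [1], every agent continuously consumes its favorite remaining item. The welfare of such a mechanism is measured by the *approximation ratio* when reports are truthful, and by the *price of anarchy* when they are strategic.

Both measures are well understood for one-sided matching with unit-sum valuations. The approximation ratio is $\Theta(\sqrt n)$ for Random Priority, by Filos-Ratsikas et al. [4], and for PS, by Zhang [10]. Christodoulou et al. [2] showed that the price of anarchy has the same order. For additive agents and an unrestricted number of items, Halpern and Shah [7] showed that no ordinal rule has approximation ratio below $n$. More recently, Garg et al. [5] proved a logarithmic Nash welfare guarantee for PS.

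The closest work to ours is that of Jiang et al. [8]. They introduced *Cardinal Probabilistic Serial* (CPS) and gave an $O(\sqrt n\log m)$ bound on its price of anarchy. On truthful play, they observed that an agent may receive its favorite item with probability below $1/n$. They also gave two examples, one in which CPS beats PS by a factor $\Theta(\sqrt n)$ and one in which the reverse occurs. Thus the approximation ratio of CPS is $\Omega(\sqrt n)$. We know of no stronger lower bound and of no previous upper bound.

### 1.2 Overview and Results

Sections 2 and 3 present the model and state our theorems. Section 4 develops the structural tools. The key notion is the *half-life* of an agent, the time at which half of its value has disappeared. An agent past its half-life may have little left to gain, but it still consumes at full speed and so can destroy the value of others. We bound how cheaply this effect can spread.

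In Section 5 we use these tools to bound the welfare and the approximation ratio. We then construct matching instances, in which the number of depleted agents doubles repeatedly. This cascade is the source of the $\log\log m$ factors.

In Section 6 we show that raising the values to any fixed power above one prevents the collapse in welfare. The proof rests on a sharp inequality for means of the tails of a sequence. We close by comparing truthful CPS with strategic CPS and with PS.

## 2 The One-Sided Allocation Problem

There are $n$ agents and a set $J=\{1,\dots,m\}$ of items. Agent $i$ has a value $v_i(j)\ge0$ for item $j$, and $v_i(S)=\sum_{j\in S}v_i(j)$ for a set $S$. Valuations are *unit-sum*, meaning $v_i(J)=1$.

If agent $i$ receives item $j$ with probability $\gamma_{ij}$, its *payoff* is $u_i=\sum_j\gamma_{ij}v_i(j)$. The *social welfare* is $W=\sum_iu_i$, and the optimal welfare is $OPT=\sum_j\max_iv_i(j)\le n$. The *approximation ratio* of a mechanism is the supremum of $OPT/W$ over all instances, under truthful reports. Giving each item to a uniformly random agent yields $W=1$, so a ratio of $n$ needs no information at all.

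In the *one-sided matching problem* we have $m=n$, each agent receives one item, and $OPT$ is the value of the best matching. When $m=n$, the mechanisms below output a doubly stochastic matrix $\gamma$. By the Birkhoff–von Neumann theorem this is a lottery over matchings, so the payoffs are unchanged.

## 3 The Cardinal Probabilistic Serial Mechanism

### 3.1 Proportional Consumption

Each item has size one, and each agent consumes at total rate one during the interval $[0,\frac mn]$. The *consumption time* $t_j$ is the time at which item $j$ runs out. The set of *remaining* items is $r(t)=\{j:t_j>t\}$. In CPS, a truthful agent $i$ consumes item $j\in r(t)$ at rate
$$\frac{v_i(j)}{v_i(r(t))}.$$
The probability $\gamma_{ij}$ is the total amount of $j$ that $i$ consumes.

If $v_i(r(t))=0$, the agent may divide its rate arbitrarily. Our guarantees hold for every such choice. In our lower bound construction for CPS all values are positive, so the choice never arises.

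For $\alpha>0$, let $\mathrm{CPS}_\alpha$ be the mechanism whose rates are proportional to $v_i(j)^\alpha$ instead. Thus $\mathrm{CPS}_1$ is CPS.

### 3.2 Examples

**Example 1.** Take two agents with $v_A=(1,0)$ and $v_B=(\frac23,\frac13)$. Item 1 runs out at time $\frac35$, and agent B ends with the bundle $(\frac25,\frac35)$. Its payoff is $\frac7{15}$, less than its proportional share of $\frac12$. It has spent time on an item that was in no immediate danger.

**Example 2.** Suppose $n\delta^2$ agents have value $1$ for item 1, the others have value $\delta$ for it, and it is the first item to run out. The expected value of this item to its winner is at most $2n\delta^2/(n\delta)=2\delta$. So an item that generates very little welfare can leave $n\delta^2$ agents with nothing further to gain. These agents then go on consuming the items of the others.

### 3.3 The Social Welfare of Truthful Reports

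From now on $n\ge2$ and $m\ge4$, and logarithms are to base two. Set
$$H=\sum_{k=1}^m\frac1k=\Theta(\log m),\qquad \phi=\frac1{\sqrt n}+\frac{(\log\log m)^2}{\log m}.$$
Note that $H>2$ and $\phi\le2$. Our two main results are the following.

**Theorem 3.1.** *Over all unit-sum instances with $n$ agents and $m$ items, the infimum of the truthful welfare of CPS is $\Theta(\phi)$. This remains true if all values must be positive and all agents must have the same weak ranking of the items.*

**Theorem 3.2.** *For the one-sided allocation problem with additive unit-sum valuations and $m\ge n$, the approximation ratio of CPS is*
$$\Theta\Big(\min\Big\{\frac{\sqrt n\,\log m}{\log\log m},\ \ n^{3/4}\sqrt{\log m},\ \ n^{3/2}\Big\}\Big).$$

All three regimes occur. The transitions are at $\log m\approx\sqrt n\log^2n$ and $\log m\approx n^{3/2}$. The next two results show that the exponent one is critical.

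**Theorem 3.3.** *Let $\alpha>1$ and $c=1-\frac1\alpha$. In $\mathrm{CPS}_\alpha$ a truthful agent has payoff at least $c/n$, whatever the others report. No larger constant is valid for all $n$ and $m$. Moreover, the approximation ratio of $\mathrm{CPS}_\alpha$ is at most $\min\{n/c,\sqrt{nH/c}\}$.*

**Theorem 3.4.** *Fix $\alpha>0$. For the one-sided matching problem with unit-sum valuations, the approximation ratio of $\mathrm{CPS}_\alpha$ is*
$$\Theta(\sqrt n)\ \text{ if }\alpha>1,\qquad \Theta\Big(\frac{\sqrt n\,\log n}{\log\log n}\Big)\ \text{ if }\alpha=1,\qquad \Omega(n^{1-\alpha/2})\ \text{ if }\alpha<1.$$

## 4 Prices and Half-Lives

In this section we fix a run of CPS in which every agent is truthful.

### 4.1 Prices

Define the *price* of item $j$ to be $p_j=1/t_j$, and write $p(S)=\sum_{j\in S}p_j$. The first lemma says that an agent can do badly only if the items it values are expensive. Part (a) uses the standard bound on consumption times [2, 8]. The resulting harmonic sum also appears in [5].

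**Lemma 4.1.**

(a) $p(J)\le nH$.

(b) $u_i\ge\sum_jt_jv_i(j)^2$ *for every agent $i$. Hence $v_i(S)^2\le u_i\cdot p(S)$ for every $S\subseteq J$.*

(c) $OPT^2\le nHW$.

*Proof.* By time $t$ exactly $nt$ units have been consumed. So the $k$-th smallest consumption time is at least $k/n$, which gives (a).

Until time $t_j$, agent $i$ consumes $j$ at rate at least $v_i(j)$. Thus $\gamma_{ij}\ge t_jv_i(j)$, which gives the first claim in (b). The second follows by Cauchy–Schwarz.

For (c), let $X_1,\dots,X_n$ be an optimal partition of the items. Then
$$OPT=\sum_iv_i(X_i)\le\sum_i\sqrt{u_i\,p(X_i)}\le\sqrt{W\,p(J)}.\qquad\square$$

Taking $S=J$ gives $u_i\ge1/(nH)$, and so $W\ge1/H$. This bound is not tight. To improve it, we must understand who makes the items expensive.

### 4.2 Half-Lives

The *half-life* of agent $i$ is $h_i=\min\{t:v_i(r(t))\le\frac12\}$. Label the agents so that $h_1\le\dots\le h_n$. Let $P_i$ be the total price of the items with $t_j\le h_i$. These items are worth at least $\frac12$ to agent $i$, so Lemma 4.1(b) gives
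$$u_i\ge\frac1{4P_i}.\tag{1}$$

Consumption by agent $i$ is *early* if it takes place before $h_i$, and *late* otherwise. An item is *early* if at least half of it is consumed early, and *late* otherwise. We bound the prices of the two types separately.

**Lemma 4.2.** *The total price of the early items is at most $16nW$.*

*Proof.* Before its half-life, agent $i$ consumes $j$ at rate at most $2v_i(j)$. So an early item satisfies $\frac12\le2t_j\sum_iv_i(j)$. Squaring and applying Cauchy–Schwarz gives $1\le16nt_j^2\sum_iv_i(j)^2$. Equivalently,
$$p_j\le16n\sum_it_jv_i(j)^2.$$
Now sum over the early items and apply Lemma 4.1(b). $\square$

List the late items in order of consumption time, breaking ties arbitrarily. The *rank* of a late item is its position in this list.

**Lemma 4.3.** *If a late item $j$ has rank $q$ and $t_j\le h_k$, then $p_j\le2(k-1)/q$. In particular, no late item has $t_j\le h_1$.*

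*Proof.* At least $q/2$ units are consumed late by time $t_j$. Only agents $1,\dots,k-1$ can have contributed to this, and each has consumed $t_j$ units in total. Hence $q/2\le(k-1)t_j$. $\square$

So late items can be expensive only once many agents have passed their half-lives. Applying this on each dyadic scale gives our main technical lemma.

**Lemma 4.4.** *We have $W\ge\frac1{8\sqrt n}$. Furthermore, for every integer $R$ with $1\le R\le\log n$,*
$$R^2\le256\cdot2^R\,W^2+32HW.$$

*Proof.* Lemmas 4.2 and 4.3 give $P_1\le16nW$. By (1), we have $W\ge u_1\ge1/(64nW)$, which is the first claim.

Let $D=\lfloor\log n\rfloor$. For $1\le s\le D$, let $\lambda_s$ be the sum of the reciprocal ranks of the late items with $h_{2^{s-1}}<t_j\le h_{2^s}$. The ranks are distinct, so $\sum_s\lambda_s\le H$. By Lemmas 4.2 and 4.3,
$$P_{2^s}\le16nW+\sum_{s'=1}^s2^{s'+1}\lambda_{s'}.$$
Let $W_s$ be the total payoff of the agents $i$ with $2^{s-1}<i\le2^s$. Each of them has $P_i\le P_{2^s}$, so (1) yields
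$$\frac1{W_s}\le\frac{8P_{2^s}}{2^s}\le\frac{128nW}{2^s}+16\sum_{s'=1}^s2^{s'-s}\lambda_{s'}.$$
Sum this over the $R$ values $s=D-R+1,\dots,D$. Since $n<2^{D+1}$, we obtain
$$\sum_s\frac1{W_s}\le256\cdot2^RW+32H.$$
Finally, Cauchy–Schwarz gives $R^2\le\big(\sum_sW_s\big)\big(\sum_s1/W_s\big)$, and $\sum_sW_s\le W$. $\square$

## 5 The Approximation Ratio

We prove the guarantees in Section 5.1 and construct the matching instances in Section 5.2.

### 5.1 An Upper Bound on the Approximation Ratio

**Theorem 5.1.** *Under truthful reports, CPS satisfies $W=\Omega(\phi)$ and*
$$\frac{OPT}W=O\Big(\min\Big\{\frac n\phi,\ \sqrt{\frac{n\log m}\phi}\Big\}\Big).\tag{2}$$

*Proof.* We know that $W\ge1/(8\sqrt n)$. For the first claim it therefore suffices to show that $W=\Omega((\log H)^2/H)$. This is clear if $W\ge1$. It is also clear if $H>n$, because then $(\log H)^2/H=O(1/\sqrt H)=O(1/\sqrt n)$. Otherwise, apply Lemma 4.4 with $R=\lfloor\log H\rfloor$. This gives
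$$R^2\le256HW^2+32HW\le288HW,$$
as required.

By Lemma 4.1(c) and $OPT\le n$, we have $OPT/W\le\min\{n/W,\sqrt{nH/W}\}$. So (2) follows. $\square$

### 5.2 A Lower Bound on the Approximation Ratio

The construction combines our two examples. As in Example 2, one item depletes a small group of agents. Tiny background values then steer these agents through the items in order. The next group spreads its value over many scales. As in Example 1, it spends most of its time on items that are not yet in danger, and so it is depleted while gaining very little. It then joins the first group, whose size doubles. Once a constant fraction of the agents is depleted, they consume the items that matter for the optimal allocation.

#### 5.2.1 The Instance

Assume that $m$ exceeds a sufficiently large absolute constant. Let $N$ be the power of two with $n/4<N\le n/2$, and set
$$b=\Big\lfloor\frac{\log m}4\Big\rfloor,\qquad R=\min\{\log N,\lceil2\log\log m\rceil\},\qquad\delta=2^{-R/2},\qquad\ell=\Big\lfloor\frac b{R+1}\Big\rfloor.$$
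Then $\ell\ge2$, and
$$\delta\le\frac2{\sqrt n}+\frac1{\log m},\qquad\frac R\ell=O\Big(\frac{(\log\log m)^2}{\log m}\Big).\tag{3}$$

*Layer* $s$ consists of the items $j$ with $2^s\le j<2^{s+1}$. For $s<4b$ it has exactly $2^s$ items. Layers $2b,\dots,3b-1$ are the *prize layers*.

For $a\ge1$ and $k\ge2$ with $a+k\le4b$, the *ramp* $d_{a,k}$ is the following weight function.

- For $y=1,\dots,k$, each item in layer $s=a+k-y$ has weight $(2y-1)/(k^22^s)$. These $k$ layers form the *slope* of the ramp.
- Each item below layer $a$ has the same weight as an item of layer $a$.
- All other items have weight zero.

A ramp is non-increasing in the layer. Its slope has total weight $1$, and the items below the slope have total weight at most $2/k\le1$. For a layer $s=a+k-y$ of the slope,
$$\sum_{j\ge2^s}d_{a,k}(j)=\frac{y^2}{k^2},\qquad\sum_{j\ge2^s}d_{a,k}(j)^2\le\sum_{s'\ge s}\frac{4y^2}{k^42^{s'}}=\frac{8y^2}{k^42^s}.\tag{4}$$
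Fewer than $2^a$ items lie below the slope, and each has weight at most $2/(k2^a)$. Therefore
$$\sum_jd_{a,k}(j)^2\le\frac{12}{k^22^a}.\tag{5}$$

Partition the agents into groups $G_0,G_1,\dots,G_R,G_*$ with
$$|G_0|=N2^{-R}=N\delta^2,\qquad|G_q|=N2^{q-1-R}\quad(1\le q\le R),\qquad|G_*|=n-N.$$
Observe that $|G_q|=|G_0|+\dots+|G_{q-1}|$ for $q\ge1$, and that $n/2\le|G_*|\le3N$.

Each agent $i$ has a weight function $w_i$, which is the sum of up to four parts.

1. **Head.** Item 1 has weight $1$ if $i\in G_0$, and weight $\delta$ otherwise.
2. **Ramp.** Agents in $G_q$, for $1\le q\le R$, have the ramp $d_{q\ell,\ell}$. Agents in $G_*$ have the ramp $d_{3b,b}$.
3. **Prizes.** Each item in a prize layer $s$ has weight $\mu2^{-s}$ for one agent of $G_*$, called its *owner*.
4. **Background.** Each item in layer $s$ has weight $4^{-s}/m^2$ for every agent.

Since $(R+1)\ell\le b$, no slope meets a prize layer.

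We use two values of $\mu$. The first is $\mu=0$. The second, used only when $m\ge n$, is
$$\mu^*=\min\Big\{\sqrt{\frac{n\phi}b},\ \frac n{4b}\Big\}.$$
In the second case the prizes have total weight $b\mu^*\le n/4$. As $2^{2b}\ge\sqrt m/4$, each prize has weight at most $4\sqrt{\phi/b}\le\frac12$. Assign the prizes one at a time to an agent of $G_*$ with the least prize weight so far. That agent has prize weight at most $\frac12$ before the assignment, so no agent ends with more than $1$.

Thus $1\le w_i(J)\le5$ for every agent. The valuation of agent $i$ is $v_i=w_i/w_i(J)$. Every value is at least $1/(5m^4)$.

#### 5.2.2 The Consumption Times

Let $\tau_s$ be the first time by which all layers below $s$ have run out, with $\tau_0=0$. Define
$$Z_s=|G_0|+\sum_{1\le q\le R\,:\ (q+1)\ell\le s}|G_q|.$$
Then $Z_s$ is non-decreasing in $s$. Moreover, $Z_{q\ell}=|G_q|$ for $1\le q\le R$, and $Z_s=N$ for $s\ge b$.

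**Lemma 5.2.** *Let $0\le s<4b$.*

(a) *If $s$ is not a prize layer, then all its items have consumption time $\tau_{s+1}$.*

(b) $\tau_{s+1}-\tau_s\le2^{s+1}/Z_s$ *and* $\tau_s\le6\cdot2^s/Z_s$.

*Proof.* Suppose $j'$ lies in a non-prize layer and $j$ lies in the same or a lower layer. Then $w_i(j)\ge w_i(j')$ for every agent $i$. So $j$ is consumed at least as fast as $j'$ while both remain, and $t_j\le t_{j'}$. This proves (a).

For (b), first let $s\ge1$. After time $\tau_s$, the agents counted by $Z_s$ have only background weight left. Each of them consumes every remaining item of layer $s$ at rate at least
$$\frac{4^{-s}}{\sum_{s'\ge s}2^{s'}4^{-s'}}=2^{-s-1}.$$
The same rate bound holds for $s=0$, because each agent of $G_0$ has value at least $\frac12$ for item 1. This gives the first inequality.

The sequence $Z_s$ changes only at multiples of $\ell\ge2$, where it at most doubles. Hence $Z_s\le2^{\lceil x/2\rceil}Z_{s-x}$ for $1\le x\le s$. Consequently,
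$$\tau_s\le\sum_{x=1}^s\frac{2^{s-x+1}}{Z_{s-x}}\le\frac{2^{s+1}}{Z_s}\sum_{x\ge1}2^{-\lfloor x/2\rfloor}=\frac{6\cdot2^s}{Z_s}.\qquad\square$$

#### 5.2.3 The Social Welfare

**Lemma 5.3.** *For both values of $\mu$, the truthful welfare is $O(\phi)$.*

*Proof.* Since $w_i(J)\ge1$, we have
$$u_i\le\int_0^{m/n}\frac{\sum_{j\in r(t)}w_i(j)^2}{w_i(r(t))}\,dt.$$
Define the *contribution* of a part $f$ of $w_i$ to be the same integral with $f(j)^2$ in place of $w_i(j)^2$ in the numerator. There are at most four parts, so $u_i$ is at most four times the sum of their contributions.

We use one observation repeatedly. Suppose agent $i$ has the ramp $d_{a,k}$. By Lemma 5.2(a), its whole slope remains until time $\tau_a$. So
$$w_i(r(t))\ge1\qquad\text{for all }t<\tau_a.\tag{6}$$

*Heads.* Every agent consumes item 1 at rate at least $\delta/5$, so $\tau_1\le5/(n\delta)$. Before $\tau_1$ every denominator is at least $1$. This follows from (6) for agents with a ramp, and it is immediate for $G_0$. So the heads contribute at most
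$$\tau_1\big(|G_0|+n\delta^2\big)\le8\delta.$$

*Ramps.* Take an agent with the ramp $d_{a,k}$. Before time $\tau_a$ the integrand is at most $12/(k^22^a)$, by (5) and (6). Now let $a\le s<a+k$. During $[\tau_s,\tau_{s+1})$ the remaining support of the ramp consists exactly of layers $s,\dots,a+k-1$. By (4), the integrand is then at most $8/(k^22^s)$. After $\tau_{a+k}$ it is zero. By Lemma 5.2(b), the contribution is at most
$$\frac{6\cdot2^a}{Z_a}\cdot\frac{12}{k^22^a}+\sum_{s=a}^{a+k-1}\frac{2^{s+1}}{Z_a}\cdot\frac8{k^22^s}=\frac{72}{k^2Z_a}+\frac{16}{kZ_a}\le\frac{52}{kZ_a}.$$
Recall that $|G_q|=Z_{q\ell}$ and $|G_*|\le3Z_{3b}$. So the ramps contribute at most $52R/\ell+156/b$ in total.

*Prizes.* Every prize runs out by time $\tau_{3b}$. Until then, (6) applies to its owner. So the prizes contribute at most
$$\sum_{s=2b}^{3b-1}2^s\cdot\tau_{s+1}\cdot\mu^24^{-s}\le\frac{12b\mu^2}N\le48\phi.$$

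*Background.* The integrand is at most $1/m^2$. Over all agents, the contribution is at most $1/m$.

By (3), each of the four totals is $O(\phi)$. $\square$

We can now prove the two main theorems.

*Proof of Theorem 3.1.* The bound $W=\Omega(\phi)$ is in Theorem 5.1. For large $m$, take the instance with $\mu=0$. Every valuation is positive, constant on each layer, and strictly decreasing from one layer to the next. So the agents share a weak ranking, and $W=O(\phi)$ by Lemma 5.3. For bounded $m$ we have $\phi=\Theta(1)$, and identical positive valuations give $W=1$. $\square$

*Proof of Theorem 3.2.* For large $m$, take the instance with $\mu=\mu^*$. Giving each prize to its owner shows that
$$OPT\ge\frac{b\mu^*}5=\Omega\big(\min\{\sqrt{n\phi\log m},\ n\}\big).\tag{7}$$
By Lemma 5.3, the bound (2) is therefore tight. For bounded $m$ it is tight trivially, since $n\le m$ and the ratio is at least $1$.

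It remains to simplify (2). We have $1/\phi=\Theta(\min\{\sqrt n,\ \log m/(\log\log m)^2\})$. So, up to constants, the ratio is the minimum of
$$n^{3/2},\qquad\frac{n\log m}{(\log\log m)^2},\qquad n^{3/4}\sqrt{\log m},\qquad\frac{\sqrt n\,\log m}{\log\log m}.$$
The second term is at least a constant times the third, so it may be dropped. $\square$

## 6 Related Problems

### 6.1 Exponents Greater Than One

Fix $\alpha>1$ and let $c=1-\frac1\alpha$. In $\mathrm{CPS}_\alpha$, suppose the remaining set is $S$ and $v_i(S)>0$. Then a truthful agent $i$ gains value at rate
$$g(S)=\frac{\sum_{j\in S}v_i(j)^{\alpha+1}}{\sum_{j\in S}v_i(j)^\alpha}.$$
This is a Lehmer mean of the remaining values. We need a lower bound on the sum of these means over the tails of a sequence. The inequality below is in the spirit of Copson's [3], and it uses the telescoping method familiar from Hardy-type inequalities. See [9] for upper bounds on related means of initial segments.

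**Lemma 6.1.** *Let $a_1,\dots,a_M>0$. Set $A_k=\sum_{j\ge k}a_j^\alpha$, $B_k=\sum_{j\ge k}a_j^{\alpha+1}$ and $g_k=B_k/A_k$. Then*
$$\sum_{k=1}^Mg_k\ge c\sum_{k=1}^Ma_k.$$

*Proof.* The function $F(A,B)=B\,(A/B)^\alpha$ is convex and homogeneous of degree one on the positive quadrant. Put $F_k=F(A_k,B_k)$ and $F_{M+1}=0$. The tangent plane at $(A_k,B_k)$ passes through the origin and lies below $F$. Hence
$$F_k-F_{k+1}\le\nabla F(A_k,B_k)\cdot(a_k^\alpha,a_k^{\alpha+1})=\alpha\Big(\frac{a_k}{g_k}\Big)^\alpha(g_k-ca_k).$$
Multiplying by $c^\alpha/\alpha$ gives
$$\frac{c^\alpha}\alpha(F_k-F_{k+1})\le\Big(\frac{ca_k}{g_k}\Big)^\alpha(g_k-ca_k)\le g_k-ca_k.$$
The last step holds because $(ca_k/g_k)^\alpha$ is at most $1$ when $g_k-ca_k\ge0$, and exceeds $1$ otherwise. Summed over $k$, the left side telescopes to $c^\alpha F_1/\alpha\ge0$. $\square$

*Proof of Theorem 3.3.* Let $a_1\ge\dots\ge a_M$ be the positive values of a truthful agent $i$. Fix $k\le M$ and a time $t<k/n$. At most $k-1$ items have run out, so $v_i(r(t))>0$. We claim that $g(r(t))\ge g_k$.

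To see this, let $f(x)=x^\alpha(x-g_k)$. This function is non-positive on $[0,g_k]$ and increasing on $[g_k,\infty)$. Since $a_k\ge g_k$, the numbers $f(a_1),\dots,f(a_{k-1})$ are non-negative, and they are the $k-1$ largest of the numbers $f(v_i(j))$. Therefore
$$\sum_{j\in r(t)}f(v_i(j))\ge\sum_{j\ge k}f(a_j)=0,$$
which proves the claim. Integrating over the intervals $[\frac{k-1}n,\frac kn)$ and applying Lemma 6.1, we get
$$u_i\ge\frac1n\sum_kg_k\ge\frac cn.$$

Next we show that $c$ is optimal. Let agent 1 have values $a_j=1/(jH)$, and let the others report values proportional to $n^{-j}$. All reports are decreasing, so the items run out in order. Each of the other agents consumes the first remaining item at rate at least $1-\frac1n$. Hence
$$u_1\le\frac n{(n-1)^2}\sum_kg_k.$$
Put $K=\log m$. For $K\le k\le m/K$, comparing $A_k$ and $B_k$ with integrals gives
$$g_k\le ca_k\cdot\frac{(1-1/K)^{-\alpha}}{1-K^{1-\alpha}}.$$
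The other indices satisfy $g_k\le a_k$, and their total value is $O(\log K/\log m)$. So $nu_1\le c+o(1)$ as $n,m\to\infty$.

Finally, we bound the approximation ratio. Let $B=\sum_{j\in S}v_i(j)^{\alpha+1}$. As $v_i(S)\le1$, Hölder's inequality gives $\sum_{j\in S}v_i(j)^\alpha\le B^{1-1/\alpha}$ and $\sum_{j\in S}v_i(j)^2\le B^{1/\alpha}$. Thus
$$g(S)\ge B^{1/\alpha}\ge\sum_{j\in S}v_i(j)^2.\tag{8}$$
Integrating over time yields $u_i\ge\sum_jt_jv_i(j)^2$, so Lemma 4.1 also holds for $\mathrm{CPS}_\alpha$. Together with $W\ge c$, this gives the stated bound. $\square$

### 6.2 The One-Sided Matching Problem

*Proof of Theorem 3.4.* We may assume that $n$ is large.

**Case I: $\alpha=1$.** The best matching is worth no more than the best allocation, so the upper bound follows from Theorem 3.2. For the lower bound, take the instance of Section 5.2 with $m=n$ and $\mu=\mu^*$. It has fewer than $2^{3b}\le n^{3/4}\le|G_*|$ prizes. So each agent owns at most one prize, and (7) holds for matchings. Here $\phi=\Theta((\log\log n)^2/\log n)$, and the bound follows from Lemma 5.3.

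**Case II: $\alpha\ne1$.** We begin with the upper bound for $\alpha>1$. Label the items by increasing consumption time, so that $t_j\ge j/n$. Let $x_j\le1$ be the value of item $j$ to its partner in an optimal matching. By (8), that agent gains value at rate at least $x_j^{1+1/\alpha}$ until time $t_j$. Thus
$$\sum_jj\,x_j^{1+1/\alpha}\le nW.$$
For $K=\lceil\sqrt{nW}\rceil$, Hölder's inequality now gives
$$OPT\le K+\sum_{j>K}x_j\le K+(nW)^{\frac\alpha{\alpha+1}}\Big(\frac{K^{1-\alpha}}{\alpha-1}\Big)^{\frac1{\alpha+1}}=O\big(1+\sqrt{nW}\big).$$
Since $W\ge1-\frac1\alpha$, the ratio is $O(\sqrt n)$.

For the lower bounds, let $\beta=\min\{\alpha,1\}$ and $K=\lfloor n^{1-\beta/2}\rfloor\le n/2$. Each agent $i\le K$ has value $\frac12$ for item $i$ and spreads its remaining value evenly over items $K+1,\dots,n$. Every other agent spreads its value evenly over items $1,\dots,K$. Then $OPT\ge K/2$.

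Initially, the first $K$ items are consumed at a common rate of at least $(n-K)/K\ge1$. Every other item is consumed at rate at most $1$. So the first $K$ items run out first, by time $2K/n$. Until then, agent $i\le K$ consumes item $i$ at rate
$$\frac1{1+(n-K)^{1-\alpha}}\le(n/2)^{\beta-1}.$$
The agents $i>K$ gain at most $1$ in total, and the items $j>K$ generate welfare at most $\frac12$. Therefore
$$W\le\frac32+\frac K2\cdot\frac{2K}n\cdot(n/2)^{\beta-1}\le\frac72.$$
So the ratio is $\Omega(n^{1-\beta/2})$. $\square$

### 6.3 Comparison with Strategic Agents and with Probabilistic Serial

An agent in CPS may report values proportional to $v_i(j)^\alpha$. By Theorem 3.3, this secures a payoff of $(1-\frac1\alpha)/n$ for any $\alpha>1$. Hence every pure or mixed Nash equilibrium of CPS has welfare at least $1$. Jiang et al. [8] obtain the same guarantee from sequential bidding. In particular, the price of anarchy never exceeds $n$, whereas the approximation ratio reaches $\Theta(n^{3/2})$. With enough items, the worst case for honest agents is polynomially worse than the worst case for strategic agents.

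Now consider truthful PS. Before time $k/n$ each agent consumes one of its $k$ best items, so $W\ge1$. Moreover, agent $i$ gains value at rate $\max_{j\in r(t)}v_i(j)\ge\sum_{j\in r(t)}v_i(j)^2$. So Lemma 4.1 applies, and the approximation ratio of PS is at most $\min\{n,\sqrt{nH}\}$. For $m\ge n$ the bound (2) is tight, so the ratio of CPS is larger by a factor $\Omega(\phi^{-1/2})$. This factor tends to infinity with $n$.

Jiang et al. [8] suggest, as a practical guideline, that CPS is preferable to PS when the agents agree on the ranking of the items. Theorem 3.1 shows that this guideline has no worst-case counterpart. Even with a common ranking, PS can be better by a factor $\Omega(1/\phi)$.

## 7 Conclusion

We determined, up to constant factors, the worst-case truthful welfare of Cardinal Probabilistic Serial and, for $m\ge n$, its approximation ratio. The collapse in welfare has a simple remedy. Squaring the reported values guarantees every truthful agent half of its proportional share. This change merely relabels the strategies, so it leaves the equilibrium allocations as they were.

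Our lower bounds are asymptotic, and we have not optimized their constants. It would be useful to know how far below $1$ the truthful welfare can fall in markets of realistic size. The exact order of the approximation ratio for $\alpha<1$ also remains open.
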